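# Online Speed Scaling with Job-Dependent Power Functions under Submodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of growth of the best competitive ratios for online speed scaling with hard deadlines when the machine environment is an arbitrary polymatroid that does not change over time. Preemption and time sharing are allowed. The model includes heterogeneous machines whose power functions depend on both the job and the machine.

For convex, non-decreasing, superlinear power functions of growth exponent at most $\alpha$, the optimal competitive ratio for energy is $(\Theta(\log\alpha))^\alpha$ as $\alpha\to\infty$. The upper bound does not depend on the polymatroid or on the number $n$ of jobs. Earlier bounds for heterogeneous machines have the form $(O(\alpha))^\alpha$. For peak speed, the optimal ratio is $\Theta(\log\log\nu)$, where $\nu\le n$ measures the available parallelism.

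The algorithms are deterministic, and the lower bounds allow randomization. Both upper bounds fail without submodularity: under general packing constraints, the ratio is $\Omega(\log n)$ for peak speed and for energy with the cubic power function.

**Key words:** online scheduling, speed scaling, submodular constraints, heterogeneous machines, energy minimization, competitive analysis

**AMS subject classifications.** 68W27, 90B35, 90C27

## 1 Introduction

Speed scaling has been studied in offline and online versions since the 1995 paper of Yao, Demers and Shenker [18]. Informally, each job must be processed within its time window, and faster processing costs more energy. In the online version, a job is unknown until its release. An algorithm has *competitive ratio* $c$ if it meets all deadlines and its cost never exceeds $c$ times the offline optimum.

Shioura, Shakhlevich and Strusevich [14] treat the offline problem as convex minimization over a polymatroid. This allows them to give each job its own power function, on one machine or on identical machines. They name non-identical machines as the next model to be understood. Their approach suggests a further question: what does submodularity guarantee when the jobs are not known in advance?

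For a single machine with power $s^\alpha$ at speed $s$, the best online ratio for energy is $e^{\alpha+o(\alpha)}$ [6, 7]. For identical machines, a ratio of $\alpha^\alpha$ is proved in [1]. Machine-dependent power functions are considered in [2], with a ratio of the form $(O(\alpha))^\alpha$. Bounds of this form also come from greedy load balancing [5, 9], which permits coefficients that depend on the job, the machine and the time. For load balancing they are best possible. To the best of our knowledge, no better order of growth has been published for deadline scheduling on heterogeneous machines.

The other classical objective is the peak speed. A speed-up of 2 suffices to meet all deadlines online on identical machines [12]. No constant speed-up suffices when jobs are restricted to subsets of the machines, by a lower bound of Anand et al. [3].

In this paper we settle both objectives, up to a constant factor in speed, for the class of all polymatroids.

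Formally, the jobs of $N=\{1,\dots,n\}$ are numbered in order of release. Job $j$ has a window $W(j)=[r(j),d(j))$, a volume $w(j)>0$, and a finite nonempty set $E(j)$ of *modes* in which it can run. These sets are disjoint, and their union is $E$. For a vector $x$ and a set $X$, we write $x(X)=\sum_{e\in X}x(e)$.

The environment is a monotone submodular function $\rho:2^E\to\mathbb R_+$ with $\rho(\emptyset)=0$ and $\rho(\{e\})>0$ for all $e$. Its polymatroid is
$$P(\rho)=\{x\in\mathbb R_+^E \mid x(X)\le\rho(X),\ X\subseteq E\}.$$
A vector $x$ is *admissible* if $x\in P(\rho)$ and $x(E(j))\le1$ for every job $j$. Here $x(e)$ is the share of time given to mode $e$. If this mode runs at speed $s(e)$, it processes volume at rate $z(e)=x(e)s(e)$. We call $(x,z)$ a *state*, and write $u(j)=z(E(j))$ for the rate of job $j$.

A *schedule* is a function $t\mapsto(x_t,z_t)$ with finitely many constant pieces that uses each job only within its window. It is *feasible* if every job $j$ receives volume $w(j)$. Surplus processing can always be dropped. At time $r(j)$, an online algorithm learns all data of job $j$ and the restriction of $\rho$ to the modes released so far.

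For $m$ identical machines, each job has one mode and $\rho(X)=\min\{m,|X|\}$. For heterogeneous machines with migration, the modes are job–machine pairs, and $\rho(X)$ counts the machines that occur in $X$. Other choices of $\rho$ express nested limits on the number of active processors, or the capacity of a network that connects the jobs to a common server.

In the **energy problem**, mode $e$ has a convex non-decreasing power function $f_e:\mathbb R_+\to\mathbb R_+$. For a known $\alpha>1$, we assume that
$$f_e(\lambda s)\le\lambda^\alpha f_e(s)\quad(\lambda\ge1),\qquad \lim_{s\to\infty}f_e(s)/s=\infty. \tag{1}$$
This covers all polynomials with non-negative coefficients and degree between 2 and $\alpha$. The energy of a schedule $S$ is
$$F(S)=\int\pi(x_t,z_t)\,dt,\qquad \pi(x,z)=\sum_{e\in E}x(e)\,f_e\!\left(\frac{z(e)}{x(e)}\right).$$
A term with $x(e)=0$ equals $0$ if $z(e)=0$ and $+\infty$ otherwise. The function $\pi$ is convex and lower semicontinuous.

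In the **peak speed problem**, mode $e$ has a nominal speed $v(e)>0$. The peak speed of a schedule is the least $\sigma$ such that $z_t(e)\le\sigma v(e)x_t(e)$ for all $e$ and $t$. We choose the unit of volume of each job so that its largest possible rate for $\sigma=1$ equals 1. The *parallelism* of the instance is then
$$\nu=\max\Big\{\sum_{e\in E}v(e)x(e)\ \Big|\ x\text{ is admissible}\Big\}.$$
We have $1\le\nu\le n$. If $\rho$ is the rank function of a matroid, then $\nu\le\rho(E)$.

Our results are as follows.

- Under (1), energy can be minimized online with ratio $(O(\log 2\alpha))^\alpha$ (Theorem 2). The hidden constant is large, so the improvement over earlier bounds is asymptotic in $\alpha$.
- Peak speed can be minimized online with ratio $O(\log\log(\nu+3))$ (Theorem 3).
- Both orders of growth are optimal, even for randomized algorithms (Theorem 4).
- Both bounds fail if $P(\rho)$ is replaced by a general packing polytope, as in the model of [11] (Theorem 5).

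The central step is structural. Fix a power of two $B$, and split the jobs into $\log_2B$ classes according to window length. We show that, at a constant loss in speed, each class has a schedule in which every job makes equal progress in $B$ consecutive parts of its window. An online algorithm can compete with such a schedule, except on jobs that carry an exponentially small fraction, in $B$, of the total weight. A crude reserve algorithm is good enough for those jobs.

Several ingredients are borrowed. The online rule combines max-weight scheduling [16] with multiplicative weights [4]. The reserve algorithm adapts greedy load balancing [5, 9]. The covering and restart arguments are modelled on Vitali coverings and stopping-time decompositions [15].

Section 2 proves the structural result, and Section 3 presents the online rule. Sections 4 and 5 apply it to the two objectives. Section 6 contains the lower bounds.

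## 2 Reduction to Evenly Spread Schedules

Write $\rho(Y\mid X)=\rho(X\cup Y)-\rho(X)$. This quantity is non-decreasing in $Y$ and non-increasing in $X$. We use three standard facts about polymatroids; see [8, 13].

**(P1)** $P(\rho_1+\rho_2)=P(\rho_1)+P(\rho_2)$.

**(P2)** For $\gamma\in\mathbb R_+^E$, the set $\{x\in P(\rho)\mid x\le\gamma\}$ is a polymatroid with rank function
$$\rho^\gamma(X)=\min_{Y\subseteq X}\{\rho(Y)+\gamma(X\setminus Y)\}.$$

**(P3)** For $\lambda\in\mathbb R_+^E$,
$$\hat\rho(\lambda):=\max_{x\in P(\rho)}\sum_e\lambda(e)x(e)=\int_0^\infty\rho(\{e\mid\lambda(e)>\theta\})\,d\theta .$$

A *request* $k$ consists of a mode $e_k$, an interval $T_k$ and a demand $p_k\ge0$. We consider finite systems of requests in which requests of the same mode have disjoint intervals. The demands are *realizable* if there is a piecewise constant function $x_t\in P(\rho)$, vanishing outside the requests, with $\int_{T_k}x_t(e_k)\,dt=p_k$ for all $k$. For a set $U$ of requests, define
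$$U_t=\{e_k\mid k\in U,\ t\in T_k\},\qquad \varphi(U)=\int\rho(U_t)\,dt .$$

**Lemma 1 (cf. [10, 14]).** *The demands are realizable if and only if $\sum_{k\in U}p_k\le\varphi(U)$ for every set $U$ of requests.*

**Proof:** Cut the time axis at the endpoints of the intervals $T_k$. On a resulting interval of length $\Delta$, the vectors of amounts that can be given to the requests form the polymatroid with rank function $U\mapsto\Delta\rho(U_t)$. Add these polymatroids and use (P1). ∎

An interval is *dyadic* if it has the form $[a2^k,(a+1)2^k)$ with $a,k\in\mathbb Z$. Two dyadic intervals are nested or disjoint. Let $\hat T$ be the interval obtained by extending $T$ by $7|T|$ on each side. Then $|\hat T|=15|T|$, and $T\subseteq T'$ implies $\hat T\subseteq\hat T'$.

**Lemma 2.** *Let $U$ be a set of requests with dyadic intervals.*

*(i) Suppose that a piecewise constant set $Y_t\subseteq E$ contains $e_k$ during at least half of $T_k$, for every $k\in U$. Then $\int\rho(Y_t)\,dt\ge\varphi(U)/2$.*

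*(ii) We have $\int\rho(\{e_k\mid k\in U,\ t\in\hat T_k\})\,dt\le15\,\varphi(U)$.*

**Proof:** Number the requests of $U$ by non-increasing length, and put
$$C_k=\{e_i\mid i<k,\ T_i\supseteq T_k\},\qquad \delta_k=\rho(\{e_k\}\mid C_k).$$
We evaluate each rank by adding modes in this order.

For $t\in T_k$, the earlier requests whose intervals contain $t$ are exactly those with $T_i\supseteq T_k$. Hence $\rho(U_t)=\sum_{k:\,t\in T_k}\delta_k$, and $\varphi(U)=\sum_k\delta_k|T_k|$.

In $Y_t\cap U_t$, the modes added before $e_k$ form a subset of $C_k$. Thus $e_k$ contributes at least $\delta_k$, and integration gives (i).

In the set of part (ii), the modes added before $e_k$ include $C_k$. Thus $e_k$ contributes at most $\delta_k$, during time $15|T_k|$. ∎

The next lemma will restore the constraints $x(E(j))\le1$.

**Lemma 3.** *Suppose that the intervals are dyadic and that the demands $p_k=\gamma(e_k)|T_k|$ are realizable, where $\gamma\in\mathbb R_+^E$. Then the demands $p_k/2$ are realizable with $x_t\le\gamma$ for all $t$.*

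**Proof:** We apply Lemma 1 to $\rho^\gamma$. Take a set $U$ of requests, and let $Y_t\subseteq U_t$ be a piecewise constant minimizer in the formula for $\rho^\gamma(U_t)$. Let $U'$ consist of those $k\in U$ for which $e_k\in Y_t$ during at least half of $T_k$. Lemmas 1 and 2(i) give
$$\int\rho(Y_t)\,dt\ge\frac{\varphi(U')}2\ge\sum_{k\in U'}\frac{p_k}2 .$$
Each $k\in U\setminus U'$ contributes at least $p_k/2$ to $\int\gamma(U_t\setminus Y_t)\,dt$. Therefore $\int\rho^\gamma(U_t)\,dt\ge\sum_{k\in U}p_k/2$. ∎

Now fix a feasible schedule $S^*$, and let $p(e)=\int x^*_t(e)\,dt$ be the actual processing time of mode $e$. For each job, choose a dyadic interval $I(j)$ with
$$I(j)\subseteq W(j),\qquad |I(j)|\ge|W(j)|/8. \tag{2}$$
Then $W(j)\subseteq\hat I(j)$. For $e\in E(j)$, write $I(e)=I(j)$ and $W(e)=W(j)$. By Lemmas 1 and 2(ii), every $X\subseteq E$ satisfies
$$p(X)\le\int\rho(\{e\in X\mid t\in W(e)\})\,dt\le15\int\rho(\{e\in X\mid t\in I(e)\})\,dt. \tag{3}$$

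Let $B\ge2$ be a power of two. The *parts* of an interval are its $B$ consecutive subintervals of equal length. The following lemma shows that spreading every job evenly over the parts of its interval costs a factor independent of $B$.

**Lemma 4.** *Suppose that the ratio of any two lengths $|I(j)|$ is an integer power of $B$. For every mode $e$ and every part $J$ of $I(e)$, introduce a request $(e,J)$ with demand $p(e)/(60B)$. These demands are realizable.*

**Proof:** Divide the intervals $I(j)$ repeatedly into parts, down to length $\min_j|I(j)|/B$. This yields a finite forest of intervals. Denote the parent of a node $J$ by $J^-$. Sets indexed by the parent of a root are taken to be empty. Let $E_J=\{e\mid I(e)=J\}$.

Fix a set $U$ of requests. Let $D_J$ be the set of modes that have a request in $U$ whose interval contains $J$. Then $D_{J^-}\subseteq D_J$. If $J$ is a leaf and $t\in J$, then $D_J=U_t$.

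We define sets $X_J$ and $G_J$ from the roots downwards. Let $X_J$ maximize
$$p(X)-30|J|\,\rho(X\mid G_{J^-}\cup D_J)\qquad\text{over }X\subseteq E_J, \tag{4}$$
and put $G_J=G_{J^-}\cup D_J\cup X_J$. Define
$$a_J=\rho(D_J\mid G_{J^-}),\qquad b_J=\rho(X_J\mid G_{J^-}\cup D_J),$$
$$a=\sum_J|J|a_J,\qquad b=\sum_J|J|b_J,\qquad X^*=\bigcup_JX_J.$$

Since $D_{J^-}\subseteq G_{J^-}$, we have $a_J\le\rho(D_J)-\rho(D_{J^-})$. Summing over the nodes that contain $t$ and integrating over $t$, we obtain
$$a\le\varphi(U). \tag{5}$$

Next, $\rho(G_J)-\rho(G_{J^-})=a_J+b_J$. For the leaf $J$ that contains $t$, the set $G_J$ includes $\{e\in X^*\mid t\in I(e)\}$. Hence (3) gives $p(X^*)\le15(a+b)$. Comparing each $X_J$ with the empty set in (4) gives $30b\le p(X^*)$. Together these imply
$$p(X^*)\le30a. \tag{6}$$

For a non-root node $J$, let $Y_J=\{e\notin X^*\mid(e,J)\in U\}$. Then $Y_J\subseteq E_{J^-}\setminus X_{J^-}$ and $Y_J\subseteq D_J$. Adding $Y_J$ to $X_{J^-}$ cannot increase (4) at the node $J^-$, so
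$$p(Y_J)\le30|J^-|\,\rho(Y_J\mid G_{J^-})\le30B|J|\,a_J. \tag{7}$$

Every mode has $B$ requests. By (5)–(7),
$$\sum_{(e,J)\in U}\frac{p(e)}B\le p(X^*)+\sum_J\frac{p(Y_J)}B\le60a\le60\,\varphi(U).$$
The claim follows from Lemma 1. ∎

**Theorem 1.** *Let $S^*$ be a feasible schedule, and let the dyadic intervals $I(j)$ satisfy (2).*

*(i) There is a schedule that gives each job $j$ volume $w(j)/30$ within $I(j)$.*

*(ii) If the ratio of any two lengths $|I(j)|$ is an integer power of $B$, there is a schedule that gives each job $j$ volume $w(j)/(120B)$ in every part of $I(j)$.*

*Both schedules use job $j$ only within $I(j)$. Their energy is at most $F(S^*)/30$, and their peak speed is at most that of $S^*$.*

**Proof:** For (i), the demands $p(e)/15$ on the intervals $I(e)$ are realizable by (3) and Lemma 1. For (ii), take the demands of Lemma 4.

In either case, Lemma 3 realizes half of the demands with $x_t(e)\le p(e)/(15|I(e)|)$. Since $p(E(j))\le|W(j)|\le8|I(j)|$, all vectors $x_t$ are admissible.

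Run every mode with $p(e)>0$ at its average speed in $S^*$, that is, at $s(e)=\int z^*_t(e)\,dt/p(e)$. The statements on volume and peak speed follow. The statement on energy holds because $\sum_ep(e)f_e(s(e))\le F(S^*)$ by Jensen's inequality. ∎

## 3 Online Scheduling by Prices

When job $j$ is released, choose a dyadic interval $I(j)$ in the first half of $W(j)$ with
$$|W(j)|/8<|I(j)|\le|W(j)|/4.$$
Let $I'(j)$ be the next dyadic interval of the same length. Both intervals satisfy (2). We try to process the job within $I(j)$, and keep $I'(j)$ in reserve.

Let $B=2^L$ and $H=2^{B/2}$, where the integer $L\ge1$ is specified later. Split the jobs into $L$ *classes* according to the value of $\log_2|I(j)|$ modulo $L$. Theorem 1(ii) applies to each class.

The following algorithm handles jobs of one class. Each job comes with a *quota* $q(j)>0$ and an initial price $y^0(j)\ge0$. The steps are triggered by events.

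**Algorithm Price**

**Step 1.** At the left endpoint of $I(j)$, job $j$ becomes *live*, with price $y(j)=y^0(j)$. Jobs that are not live have price 0.

**Step 2.** Whenever a price or the set of live jobs changes, switch to a state that uses only live jobs and maximizes
$$\sum_jy(j)u(j)-\pi(x,z).$$
For the peak speed problem, omit $\pi$ and allow only states with $z(e)\le v(e)x(e)$ for all $e$.

**Step 3.** Each time a live job $j$ receives another $q(j)/4$ units of volume, halve its price. After $B/2$ halvings, the job is *served* and ceases to be live.

**Step 4.** At the right endpoint of each part of $I(j)$, after Step 3, double the price of $j$ if it is still live. If its doublings now outnumber its halvings by $B/2$, the job is *abandoned* and ceases to be live.

The maximum in Step 2 exists. For the energy problem, (1) allows us to maximize $y(j)s-f_e(s)$ separately for each mode, and what remains is a linear program in $x$. For the peak speed problem, the whole step is a linear program.

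Each job causes $O(B)$ events. By the end of $I(j)$, job $j$ has either been served, with volume $Bq(j)/8$, or been abandoned at price $Hy^0(j)$.

Let $Z(j)$ be $q(j)$ times the sum of all downward jumps of $y(j)$, including the final jump to zero. Thus
$$Z(j)\ge Hq(j)y^0(j)\qquad\text{if $j$ is abandoned.} \tag{8}$$
We call $\int y_t(j)u_t(j)\,dt$ the *payment* of job $j$.

**Lemma 5.** *Let $u'_t(j)$ be the rate of job $j$ in a schedule that gives it volume at least $q(j)$ in every part of $I(j)$. Whatever states are used in Step 2,*
$$2\int y_t(j)u_t(j)\,dt\ \le\ Z(j)\ \le\ q(j)y^0(j)+\int y_t(j)u'_t(j)\,dt .$$

**Proof:** Cut the live period of $j$ at its halvings. Within each resulting period the price does not decrease, and the job receives volume at most $q(j)/4$. If $\bar y$ is the last price of the period, the payment in the period is at most $\bar yq(j)/4$. The period ends with a downward jump of at least $\bar y/2$. This proves the first inequality.

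The sum of the downward jumps equals $y^0(j)$ plus the sum of the increases made in Step 4. The increase at the end of a part $J$ equals the price just before the doubling. The price does not increase within $J$, so this increase is at most $y_t(j)$ for all $t\in J$. Its product with $q(j)$ is therefore at most $\int_Jy_t(j)u'_t(j)\,dt$. Summing over the parts proves the second inequality. ∎

## 4 Solving the Energy Problem

We first construct a reserve plan for every job. It assigns job $j$ a cost $\mu(j)$, and any set of plans can be executed for at most the sum of their costs.

For a rate vector $z\in\mathbb R_+^E$, let
$$g_0(z)=\min\{\pi(x,z)\mid x\in P(\rho)\}.$$
This is a separable convex problem with submodular constraints, of the type studied in [14]. Define $g_j(z)$ in the same way on the ground set $E(j)$, with the rank function $\min\{1,|X|\}$. Put $g=g_0+\sum_{j\in N}g_j$.

The function $g$ is finite, non-negative and convex. It satisfies $g(0)=0$ and $g(\lambda z)\le\lambda^\alpha g(z)$ for $\lambda\ge1$. Evaluating $g(z)$ requires only the data of the modes in the support of $z$. Moreover,
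$$\min\{\pi(x,z)\mid x\text{ admissible}\}\ \le\ g(z)\ \le\ 2\min\{\pi(x,z)\mid x\text{ admissible}\}. \tag{9}$$
For the left inequality, let $x(e)$, for $e\in E(j)$, be the smaller of its values in the minimizers for $g_0$ and $g_j$. This vector is admissible, and every term of $\pi(x,z)$ occurs in $g(z)$. The right inequality holds because an admissible vector is a candidate in all the minimizations.

The next lemma uses a standard lattice argument; cf. [17].

**Lemma 6.** *For all $z,z',z''\in\mathbb R_+^E$,*
$$g(z+z')-g(z)\le g(z+z'+z'')-g(z+z'').$$

**Proof:** It suffices to treat $g_0$, since each $g_j$ has the same form. Write $g_0(z)$ as the minimum of $\pi(x',z)$ subject to $0\le x'\le x$ and $x\in P(\rho)$, and dualize the constraints $x'\le x$. Slater's condition holds because $P(\rho)$ contains a positive vector. We obtain
$$g_0(z)=\sup_{\lambda\ge0}\Big\{\sum_ec_e(\lambda(e))z(e)-\hat\rho(\lambda)\Big\},\qquad c_e(\theta)=\inf_{s>0}\frac{f_e(s)+\theta}{s}. \tag{10}$$

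Let $h(z,\lambda)$ denote the expression in braces, and let $\vee$ and $\wedge$ denote componentwise maximum and minimum. By (P3) and submodularity,
$$\hat\rho(\lambda'\vee\lambda'')+\hat\rho(\lambda'\wedge\lambda'')\le\hat\rho(\lambda')+\hat\rho(\lambda'').$$
Each $c_e$ is non-decreasing, so
$$h(z+z',\lambda')+h(z+z'',\lambda'')\le h(z+z'+z'',\lambda'\vee\lambda'')+h(z,\lambda'\wedge\lambda'').$$
The right-hand side is at most $g_0(z+z'+z'')+g_0(z)$. Now take suprema over $\lambda'$ and $\lambda''$. ∎

For a piecewise constant rate function $\zeta:t\mapsto\zeta_t\in\mathbb R_+^E$, put $\Phi(\zeta)=\int g(\zeta_t)\,dt$. A *plan* for job $j$ is such a function that is supported on the modes $E(j)$ and the interval $I'(j)$, and has total volume $w(j)/30$.

Set
$$L=\big\lceil\log_2\big(2\alpha\log_2(3\alpha)\big)\big\rceil. \tag{11}$$
Then $L\ge2$ and $H\ge(3\alpha)^\alpha$.

**Algorithm Energy**

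**Step 1.** When job $j$ is released, choose a plan $\zeta^j$ that minimizes
$$\mu(j)=\Phi(\zeta^1+\dots+\zeta^j)-\Phi(\zeta^1+\dots+\zeta^{j-1}).$$

**Step 2.** Simulate Algorithm Price separately for each class, with
$$q(j)=\frac{w(j)}{120B},\qquad y^0(j)=\frac{\mu(j)}{Hq(j)} .$$

**Step 3.** Let $N_A$ be the set of abandoned jobs. Simulate a reserve schedule that has rate function $\sum_{j\in N_A}\zeta^j$ and uses the least possible power at each time.

**Step 4.** Take the average of the states of these $L+1$ schedules, multiply all speeds by $960(L+1)$, and execute the result.

The minimum in Step 1 exists. By convexity, we may restrict attention to plans that are constant between consecutive breakpoints of the earlier plans. These form a compact set, and $\Phi$ is lower semicontinuous on it by (10). Lemma 6 gives $\mu(j)\ge\Phi(\zeta^j)\ge0$.

Step 3 can be performed online, because the fate of job $j$ is known when $I'(j)$ begins.

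Let $S^*$ be any feasible schedule, and write $F^*=F(S^*)$.

**Lemma 7.** *(i) For every $X\subseteq N$, we have $\Phi(\sum_{j\in X}\zeta^j)\le\mu(X)$.*

*(ii) We have $\mu(N)\le(3\alpha)^\alpha F^*$.*

**Proof:** For (i), add the plans of $X$ in increasing order of $j$. By Lemma 6, plan $\zeta^j$ increases $\Phi$ by at most $\mu(j)$.

For (ii), apply Theorem 1(i) to the intervals $I'(j)$. This gives plans $\omega^j$ whose sum $\omega$ satisfies $\Phi(\omega)\le F^*/15$, by (9). Let $\zeta=\sum_j\zeta^j$. The choice of $\zeta^j$ and Lemma 6 imply
$$\mu(j)\le\Phi\Big(\sum_{i<j}\zeta^i+\omega^j\Big)-\Phi\Big(\sum_{i<j}\zeta^i\Big)\le\Phi\Big(\zeta+\sum_{i\le j}\omega^i\Big)-\Phi\Big(\zeta+\sum_{i<j}\omega^i\Big).$$
Since $\mu(N)=\Phi(\zeta)$, summing over $j$ gives $2\Phi(\zeta)\le\Phi(\zeta+\omega)$.

Put $\varepsilon=1/(3\alpha)$, so that $(1-\varepsilon)^{\alpha-1}\ge1-\alpha\varepsilon=2/3$. By convexity and the growth bound,
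$$\Phi(\zeta+\omega)\le(1-\varepsilon)\,\Phi\Big(\frac{\zeta}{1-\varepsilon}\Big)+\varepsilon\,\Phi\Big(\frac\omega\varepsilon\Big)\le\frac32\Phi(\zeta)+(3\alpha)^{\alpha-1}\Phi(\omega).$$
Thus $\Phi(\zeta)\le2(3\alpha)^{\alpha-1}\Phi(\omega)\le(3\alpha)^\alpha F^*$. ∎

**Theorem 2.** *For every polymatroid and all convex non-decreasing power functions that satisfy (1), Algorithm Energy meets all deadlines. With $L$ given by (11), its competitive ratio is at most*
$$\big(960(L+1)\big)^\alpha=\big(O(\log2\alpha)\big)^\alpha .$$

**Proof:** A served job receives volume $Bq(j)/8=w(j)/960$ in Step 2. An abandoned job receives $w(j)/30$ in Step 3. Hence Step 4 completes every job within its window.

Consider a class $N_c$. Let $S_c$ be the schedule that Algorithm Price produces for it. Let $S'_c$ be the schedule obtained by applying Theorem 1(ii) to the restriction of $S^*$ to $N_c$, and let $u'_t$ be its job rates. Then $\sum_cF(S'_c)\le F^*/30$.

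At any time, the state of $S'_c$ restricted to the live jobs is a candidate in Step 2 of Algorithm Price. Therefore
$$\sum_{j\in N_c}\int y_t(j)u'_t(j)\,dt-F(S'_c)\le\sum_{j\in N_c}\int y_t(j)u_t(j)\,dt-F(S_c).$$
Combining this with both inequalities of Lemma 5, we obtain
$$\tfrac12Z(N_c)+F(S_c)\le\mu(N_c)/H+F(S'_c).$$

By (8), $Z(j)\ge\mu(j)$ for every $j\in N_A$. Sum over the classes, and use Lemma 7(ii) together with $H\ge(3\alpha)^\alpha$. This gives
$$\tfrac12\mu(N_A)+\sum_cF(S_c)\le\tfrac{31}{30}F^* .$$

By (9) and Lemma 7(i), the reserve schedule has energy at most $\mu(N_A)$. The $L+1$ schedules thus have total energy at most $3F^*$. Since $\pi$ is convex and $L\ge2$, their average has energy at most $F^*$. By (1), the final increase in speed multiplies the energy by at most $(960(L+1))^\alpha$. ∎

**Remark 1.** The proof also gives a resource augmentation result. Processors that are $O(\log2\alpha)$ times faster at the same power allow an online algorithm to match the offline optimum.

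**Remark 2.** Time sharing is unnecessary if $\rho$ is a matroid rank function and the release dates are integers. By the matroid intersection theorem [13], every admissible vector is then a convex combination of admissible 0–1 vectors. At each integer time, the algorithm knows its schedule for the next unit of time. It can execute the 0–1 vectors of each constant piece consecutively, at unchanged speeds. This applies to identical and heterogeneous machines, and to both objectives.

## 5 Solving the Peak Speed Problem

Assume for now that the instance has a feasible schedule of peak speed at most 1, and that an upper bound $\nu$ on its parallelism is known. If $I(j)\subseteq J$, then $W(j)\subseteq\hat J$. Hence every interval $J$ satisfies
$$w(\{j\mid I(j)\subseteq J\})\le15\nu|J|. \tag{12}$$

A bound on the total abandoned volume is no longer enough, since that volume might be concentrated in a short period. We prevent this by starting a fresh copy of Algorithm Price whenever high-priced jobs could crowd out the new ones.

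Let $L$ be the least positive integer such that $H\ge2^{17}B\nu^2$. Then $L=O(\log\log(\nu+3))$. Put
$$\beta=240B,\qquad R=180\nu,\qquad q(j)=w(j)/\beta,\qquad y^0(j)=1 .$$
A live job is *expensive* if its price exceeds $R$.

For each class, we maintain a stack of copies of Algorithm Price. Each copy has its own jobs and an interval called its *root*. At any moment, price updates are made before the steps below.

**Algorithm Stack**

**Step 1.** Remove the copies whose roots end now.

**Step 2.** Consider the distinct intervals $J=I(j)$ of the class that begin now, from longest to shortest. For each of them, do the following.

(a) If the stack is empty, or if the expensive jobs of the top copy have total volume greater than $|J|$, push a new copy with root $J$. Here the volume of a job means its original volume $w(j)$.

(b) Give all jobs with $I(j)=J$ to the top copy.

**Step 3.** Run the top two copies, each as a separate schedule. The other copies are idle, but their price doublings and abandonments continue.

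A *child* of a copy $Q$ is a copy pushed directly on top of $Q$. The roots of the children of $Q$ are disjoint subintervals of the root of $Q$. We also write $Q$ for the set of jobs of the copy.

We use the following observation repeatedly. If $J$ is an interval of the class and $I(j)\supsetneq J$, then $J$ lies in a single part of $I(j)$. Consequently, the price of $j$ does not increase in the interior of $J$.

**Lemma 8.** *Let $Q$ be a copy with root $A$.*

*(i) There is a schedule of peak speed at most 1 that is idle whenever $Q$ is idle, and gives each $j\in Q$ volume at least $q(j)$ in every part of $I(j)$.*

*(ii) The roots of the children of $Q$ have total length at most $|A|/2$.*

**Proof:** We argue by induction from children to parents.

The copy $Q$ is idle only while one of its grandchildren is on the stack. By (ii) for its children, $Q$ runs during at least half of the root $J$ of each child.

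Theorem 1(ii) provides a schedule that gives each $j\in Q$ volume $2q(j)$ in every part of $I(j)$. On each child root $J$, replace this schedule by its average state over $J$, and use that state only while $Q$ runs. Every job keeps at least half of the volume it had in $J$. If $j\in Q$ and $I(j)$ meets $J$, then $I(j)\supsetneq J$, so $J$ lies in one part of $I(j)$. This proves (i).

Apply Lemma 5 with the schedule from (i). By the choice of states in Algorithm Price, we have $\sum_{j\in Q}y_t(j)u'_t(j)\le\sum_{j\in Q}y_t(j)u_t(j)$ at all times. Hence $Z(Q)\le q(Q)+Z(Q)/2$. By (12),
$$Z(Q)\le30\nu|A|/\beta .$$
The total payment of the jobs of $Q$ is at most $Z(Q)/2$.

Let $J=[t_1,t_2)$ be the root of a child. Consider the expensive jobs of $Q$ that caused this child to be pushed. There are two cases.

- Each of these jobs has its price halved during $(t_1,t_2]$. These halvings contribute at least $R|J|/(2\beta)$ to $Z(Q)$.
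- One of them stays live with price above $R$ throughout $J$. This job could be processed alone at rate 1. Whenever $Q$ runs in $J$, its jobs therefore pay at a total rate of at least $R$. Their payment during $J$ is at least $R|J|/2$.

The roots of the first kind have total length at most $2\beta Z(Q)/R$. Those of the second kind have total length at most $Z(Q)/R$. The sum is at most
$$3\beta Z(Q)/R\le90\nu|A|/R=|A|/2. \qquad ∎$$

**Lemma 9.** *Let $J=I(i)$ for a job $i$. The abandoned jobs $j$ of the same class with $I(j)\subseteq J$ have total volume at most $6|J|$.*

**Proof:** Let $Q$ be the copy that receives job $i$, and let $X=\{j\in Q\mid I(j)\subseteq J\}$. At the moment when $Q$ receives job $i$, its expensive jobs have total volume at most $|J|$.

We bound the payment of the jobs of $Q\setminus X$ during $J$. Their prices do not increase in this period. Those that were not expensive at its start pay at most $R\nu|J|$ in total. An expensive job has price below $H$, and this price is halved after every $q(j)/4$ units of volume. Such a job pays at most $Hq(j)/2$, so together the expensive jobs pay at most $H|J|/(2\beta)$.

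Apply Lemma 5 to the jobs of $X$, with the schedule from Lemma 8(i). The choice of states in Algorithm Price gives
$$Z(X)\le q(X)+\sum_{j\in Q}\int_Jy_t(j)u_t(j)\,dt\le\frac{15\nu|J|}\beta+\frac{Z(X)}2+R\nu|J|+\frac{H|J|}{2\beta}.$$
By (8), the abandoned jobs of $X$ have total volume at most
$$\frac{\beta Z(X)}H\le\Big(1+\frac{30\nu+86400B\nu^2}{H}\Big)|J|\le2|J|. \tag{13}$$

Every other job of the class with $I(j)\subseteq J$ belongs to a descendant of $Q$ whose root lies in $J$. The roots of the children of $Q$ within $J$ have total length at most $|J|$. By Lemma 8(ii), each further generation has at most half the total length of the previous one. All these roots thus have total length at most $2|J|$. Applying (13) to each of these copies and its root adds at most $4|J|$. ∎

**Theorem 3.** *For every polymatroid, the peak speed problem has a deterministic online algorithm with competitive ratio $O(\log\log(\nu+3))$. Neither $\nu$ nor the optimal value needs to be known in advance.*

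**Proof:** Schedules with peak speeds at most $\sigma_1,\sigma_2,\dots$ can be executed together with peak speed at most $\sum_i\sigma_i$. To do so, use the state
$$x=\frac{\sum_i\sigma_ix^i}{\sum_i\sigma_i},\qquad z=\sum_iz^i .$$

We first keep the assumptions made at the start of this section. A served job receives volume $Bq(j)/8=w(j)/1920$. Multiplying the speeds in the two schedules of each class by 1920 therefore completes all served jobs.

Process the abandoned jobs one at a time, within the intervals $I'(j)$, by the earliest deadline rule. If $I'(j)\subseteq[t_1,t_2]$, then $I(j)\subseteq[2t_1-t_2,t_2]$. Within each class, the maximal intervals $I(j)$ of these jobs are disjoint. By Lemma 9, the abandoned jobs with $I'(j)\subseteq[t_1,t_2]$ have total volume at most $12L(t_2-t_1)$. This is the condition for the earliest deadline rule to succeed at speed $12L$ [10].

Altogether, peak speed $3840L+12L$ suffices. This is at most $C\ell(\nu)$ for an absolute constant $C$, where $\ell(\nu)=\log_2\log_2(\nu+3)$.

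We now remove the assumptions. Let $\sigma_j$ and $\nu_j$ be the optimal peak speed and the parallelism for the jobs $1,\dots,j$. Both are known at time $r(j)$, and both are non-decreasing in $j$. Put job $j$ into the group
$$(a,b)=\big(\lceil\log_2\sigma_j\rceil,\ \lceil\log_2\ell(\nu_j)\rceil\big).$$
This group is feasible with peak speed $2^a$, and its parallelism is at most $\ell^{-1}(2^b)$. After scaling the volumes, the algorithm above schedules it with peak speed at most $C2^{a+b}$.

The integer $a+b$ increases from each group to the next. Executing all groups together therefore needs peak speed at most $8C\sigma_n\ell(\nu_n)$. ∎

## 6 Lower Bounds

In this section, algorithms may be randomized. They must always meet the deadlines, and they are charged their expected cost on a fixed instance.

We start with machines of nominal speed 1 and power $s^\alpha$, where each job may use two specified machines. That eligibility constraints force an unbounded speed-up is due to Anand et al. [3]. The construction below is in the spirit of theirs, and we claim no novelty for its bound on peak speed. We give it in full because the energy bound needs a version that allows migration and randomization.

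**Lemma 10.** *Let $K\ge1$ and $m=2^{2^K-1}$. For every online algorithm, there is an instance on $m$ machines, with at most $Km$ jobs and horizon $[0,2^K)$, that has the following properties. It is feasible at speed 2, and the algorithm processes an expected volume of at least $K2^{k-1}$, with $k=K$, on one fixed machine.*

**Proof:** Let $M_k=2^{2^k-1}$, so that $M_0=1$ and $M_{k+1}=2M_k^2$. A *tournament of order $k$* involves $M_k$ disjoint blocks of machines, all of the same size, and lasts for time $2^k$. Each of its jobs has a window inside this period and a volume equal to the length of that window. The volumes lie in $\{2,4,\dots,2^k\}$.

The tournament ends with a winning block, and satisfies two conditions.

(a) The expected volume of its jobs that the algorithm processes on the winning block is at least $k2^{k-1}$ per machine, on average.

(b) Its jobs can be assigned to eligible machines so that the winning block gets none, and every other machine gets at most one job of each volume.

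The tournament of order 0 has no jobs.

For order $k+1$, join the blocks in pairs to form $M_k^2$ double blocks. In each double block, match the machines of one half with those of the other. For every matched pair, release a job of volume $2^{k+1}$ that may use only these two machines. Its window is the whole period.

In the first half of the period, run $M_k$ tournaments of order $k$ in parallel, on disjoint groups of double blocks. In the second half, run one tournament of order $k$ on their winners.

The final winning double block has an average expected load of at least
$$2\cdot k2^{k-1}+2^k=(k+1)2^k.$$
Declare its half with the larger expected load the winner. This gives (a).

Each double block loses at most one of the smaller tournaments, and by (b) for order $k$ it gets shorter jobs only from that one. Assign the new jobs of each double block to one of its halves, avoiding the winner. This gives (b).

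Winners are determined by expected loads in the past, so the instance does not depend on the outcomes of the algorithm's random choices.

Take the tournament of order $K$ on single machines. By (b), it has at most $Km$ jobs. On any machine, the assigned jobs whose windows lie in an interval of length $T$ have distinct volumes that are powers of two and at most $T$. Their total volume is below $2T$, so speed 2 suffices. ∎

**Theorem 4.** *Suppose that each job may use two specified machines, all with nominal speed 1 and power $s^\alpha$.*

*(i) Every randomized online algorithm for the energy problem has competitive ratio at least $\big(\lfloor\log_2(\alpha+1)\rfloor/8\big)^\alpha$.*

*(ii) For the peak speed problem, every such algorithm has ratio $\Omega(\log\log\nu)$ on instances of parallelism at most $\nu$, and ratio $\Omega(\log\log n)$ on instances with at most $n$ jobs.*

**Proof:** On the instance of Lemma 10, one machine has expected average speed at least $K/2$. The ratio for peak speed is therefore at least $K/4$. The instance has parallelism at most $m$ and at most $Km$ jobs, which proves (ii).

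By Jensen's inequality, the expected energy of that machine is at least $2^K(K/2)^\alpha$. The optimal energy is at most $m2^K2^\alpha$. For $K=\lfloor\log_2(\alpha+1)\rfloor$ we have $m\le2^\alpha$, and (i) follows. ∎

Finally, we show that submodularity cannot be dropped. Give each job a single mode, with nominal speed 1 and power $s^\alpha$. Replace $P(\rho)$ by the convex hull of the incidence vectors of a fixed family of *allowed* sets, closed under taking subsets. The algorithm knows the restriction of this family to the jobs released so far.

**Theorem 5.** *In this model, for every $K\ge2$, every randomized online algorithm has the following competitive ratios on instances with $n=K(2^K-1)$ jobs: at least $K/3$ for peak speed, and at least $K^{\alpha-2}/3^{\alpha-1}$ for energy. In particular, for $\alpha>2$ the energy ratio is not bounded by any function of $\alpha$.*

**Proof:** Consider the dyadic intervals $J\subseteq[0,2^K)$ of length at least 2. For each of them, create a set $N_J$ of $K$ jobs with window $J$ and volume $|J|/2$. Choose a *hidden* job in each $N_J$, independently and uniformly at random.

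A set $X$ of jobs is allowed if the following hold for every $J$.

- If $X$ has a job whose window lies in the left half of $J$, then $|X\cap N_J|\le1$.
- If $X$ has a job whose window lies in the right half of $J$, then $X$ does not contain the hidden job of $N_J$.

An offline schedule runs the hidden job of $N_J$ in the left half of $J$, and the other jobs of $N_J$ in the right half, all at speed 1. The hidden jobs have total volume $V=K2^{K-1}$, and this schedule has energy $KV$.

Decompose each vector $x_t$ of the online schedule into a convex combination of allowed sets, by a rule that uses only the information available at time $t$. The windows of the jobs in any such set are nested. We bound the total actual processing time $T$ of the hidden jobs by splitting it into two contributions.

First, a hidden job may run in a set in which its window is the shortest. Each set has at most one such hidden job, so this contribution is at most $2^K$.

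Second, the hidden job of $N_J$ may run together with a job that has a shorter window. This can happen only in the left half of $J$. There, all jobs of $N_J$ together receive time at most $|J|/2$ in this way. Before the midpoint of $J$, the behaviour of the algorithm is independent of which job of $N_J$ is hidden. The expected share of the hidden job is thus at most $|J|/(2K)$.

Since $\sum_J|J|=K2^K$, we obtain
$$\mathbb E[T]\le2^K+2^{K-1}=3V/K.$$
The peak speed is at least $V/T$, and the energy is at least $V^\alpha/T^{\alpha-1}$. By Jensen's inequality, their expectations are at least $K/3$ and $V(K/3)^{\alpha-1}$. For each objective, some fixed choice of the hidden jobs attains the bound. ∎

## 7 Conclusions

Under submodular constraints that do not change over time, the cost of not knowing future jobs is a factor $\Theta(\log\alpha)$ in speed for the energy objective and a factor $\Theta(\log\log\nu)$ for the peak speed objective. Up to constant factors in speed, arbitrary polymatroids with mode-dependent power functions are no harder than equal machines on which each job has two choices. For general packing constraints, both ratios are $\Omega(\log n)$, with cubic power in the case of energy.

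We have not optimized the constants, and Theorem 2 does not improve the known numerical bounds for small exponents such as $\alpha=3$. The algorithms solve linear and convex programs over polymatroids, and we have not analysed their running times. Sharp constants and fast implementations, possibly based on the decomposition methods used in [14], remain open.
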